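# Sign- and Shift-Perturbed Sums with Instrumental Variables: Exact Confidence Regions under White or Coloured Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-Perturbed Sums (SPS) with instrumental variables builds confidence regions of exact probability when the noise is independent and symmetric. We construct a single region that is exact, for a finite sample, as soon as any one of three conditions holds: the noise is sign-symmetric, the noise is stationary, or the instruments are stationary. The user need not know which one holds. The first condition contains the original assumption, the second allows coloured noise of unknown spectrum and distribution, and the third leaves the noise distribution unrestricted. We prove strong consistency and show that, for linear processes, the region asymptotically coincides with the instrumental variables ellipsoid whose radius is set using the true distribution of the data. We also give an ellipsoidal outer approximation, and prove that no informative region is exact for all sums of a stationary noise and an independent symmetric noise.

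## I. Introduction

A model identified from noisy data can be used safely only if its accuracy is known. Classical confidence ellipsoids measure this accuracy through limit theorems [19], and carry no guarantee for the sample at hand. The SPS method of Csáji, Campi and Weyer [2] instead delivers regions that contain the true parameter with an exact probability. Their asymptotic behaviour is studied in [3].

Volpe, Csáji, Carè, Weyer and Campi [1] combined SPS with instrumental variables (IV), and proved exact confidence and strong consistency for ARX systems. As they point out, their instruments do not serve the traditional purpose of coping with correlated noise, because the noise has to be independent and symmetric.

Later work retains an assumption of this kind. The state-space method of [5] is also based on sign changes. The least-squares method for ARX systems of [4] requires invariance of the noise under all sign changes, which excludes autocorrelation. The permutation methods of [6], [7] drop symmetry but need exchangeable noise. Coloured noise is treated in [8] by including a parametric noise model among the unknowns. Arbitrary noise is allowed in [9], [10], which rely on independent symmetric inputs. The time-shift tests of [11], [12] need only stationarity, but their guarantee is conservative by a factor of about two.

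Each of these methods commits the user to one assumption in advance. A union of several such regions avoids the commitment, but loses exactness. In this paper we obtain one region that is exact under sign-symmetric noise, under stationary noise, and under stationary instruments. This strictly extends Theorem 1 of [1]. We also show that the added robustness costs nothing in asymptotic size.

Some ingredients are borrowed. Placing the observed statistic at a random position in a stationary sequence is the serial device of Besag and Clifford [13]. Rejection regions with equal row and column probabilities, and linear programming, were used by Miles and Chambaz [14] to test a union of hypotheses about Gaussian means. Apart from one constraint, our weights are regression rank scores [15]. What is new, to our knowledge, is the balancing of an array of perturbed sums to obtain exactness under a *union* of invariance assumptions, together with its analysis. The double invariance of [16], in contrast, requires two invariances to hold together.

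Section II gives the setting, Section III the algorithm and Section IV the theorems. Section V derives an outer ellipsoid, and Section VI concludes. All theorems are proved in the appendices.

## II. Problem setting

### A. Data generation

We observe $Y_t\in\mathbb R$, regressors $\varphi_t\in\mathbb R^d$ and instruments $\psi_t\in\mathbb R^d$ for $t=1,\dots,n$, where
$$Y_t=\varphi_t^{\mathrm T}\theta^*+N_t. \tag{1}$$
The regressors may depend on the noise $\{N_t\}$ in any way. We write
$$\varepsilon_t(\theta)=Y_t-\varphi_t^{\mathrm T}\theta,\qquad H_n=\frac1n\sum_{t=1}^n\psi_t\psi_t^{\mathrm T},\qquad V_n=\frac1n\sum_{t=1}^n\psi_t\varphi_t^{\mathrm T}.$$
The IV estimate $\hat\theta_n$ solves $\sum_{t=1}^n\psi_t\varepsilon_t(\theta)=0$.

### B. Examples

Consider $A(z^{-1})Y_t=B(z^{-1})U_t+N_t$, where $\theta^*$ collects the coefficients of $A$ and $B$. White $N_t$ gives an ARX system. ARMAX, output-error and Box–Jenkins systems have the same form with coloured $N_t$. Instruments can be obtained by filtering the input or, in closed loop, the reference signal.

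Colour matters. Let $\psi_t=\varphi_t$ and $N_t$ be independent, scalar, stationary Gaussian AR(1) processes with pole $3/4$. The asymptotic variance of $\sum\psi_tN_t$ is then $25/7$ times that of its sign-perturbed versions. With many data and many perturbations, a nominal 95% region of [1] covers $\theta^*$ with probability about 70%.

### C. Basic assumptions

**A1.** The sequences $\{\psi_t\}$ and $\{N_t\}$ are independent of each other.

**A2.** At least one of the following holds.

- (a) For all deterministic signs $s_t=\pm1$, the sequence $\{s_tN_t\}$ has the same distribution as $\{N_t\}$.
- (b) $\{N_t\}$ is strictly stationary.
- (c) $\{\psi_t\}$ is strictly stationary.

A1 is the standing assumption of [1], and the noise assumption of [1] implies A2(a). Cases (b) and (c) require no moments, symmetry, mixing or ergodicity.

## III. Sign- and shift-perturbed sums

### A. Intuitive idea

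Each case of A2 permits one perturbation of $\sum\psi_t\varepsilon_t(\theta)$: changing signs, shifting the residuals, or shifting the instruments. We apply all combinations of them and arrange the sums in a cube, with one axis for each kind of perturbation. The unperturbed sum is placed in a random cell, the *anchor*.

At $\theta=\theta^*$, the contents of the cube carry no information about at least one coordinate of the anchor, although we do not know which. We therefore mark a fraction $1-p$ of *every* line of the cube, in all three directions, preferring large entries. We exclude $\theta$ if the anchor is marked. Whichever coordinate is hidden, this happens at $\theta^*$ with probability $1-p$. With only the sign axis, the rule amounts to marking the largest entries, as in SPS.

### B. Formal construction of the confidence region

Let $\mathcal C=\{0,\dots,m-1\}^3$, with cells $c=(i,j,k)$. A *line* is obtained by fixing two coordinates. A *diagonal* is obtained by fixing $i$ and the integer $j-k$. The diagonals partition $\mathcal C$, and each meets each line at most once.

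**Table I. Initialization**

1. Given $p\in(0,1)$, choose integers $m\ge 1/(1-p)$ and $\ell\ge1$ such that $n>2b$, where $b=(m-1)\ell$.
2. Set $T=\{b+1,\dots,n-b\}$ and $L=n-2b$.
3. Independently of each other and of the data, draw i.i.d. uniform signs $\alpha_{i,t}$ for $0\le i<m$ and $1\le t\le n$, an anchor $c^*=(I,J,K)$ uniform on $\mathcal C$, and $\xi$ uniform on $(0,1)$.
4. Set $\beta_{i,t}=\alpha_{i,t}\alpha_{I,t}$, $\;a_j=(j-J)\ell$, $\;h_k=(k-K)\ell$, and $H_{n,k}=L^{-1}\sum_{t\in T}\psi_{t+h_k}\psi_{t+h_k}^{\mathrm T}$.

**Table II. Indicator$(\theta)$**

1. For every cell compute $Z_c(\theta)=L\|S_c(\theta)\|^2$, where
$$S_c(\theta)=H_{n,k}^{-1/2}\,\frac1L\sum_{t\in T}\beta_{i,t+a_j}\,\psi_{t+h_k}\,\varepsilon_{t+a_j}(\theta). \tag{2}$$
A pseudoinverse is used if $H_{n,k}$ is singular.
2. Let $D^+$ be the diagonal through the lexicographically first cell maximizing $Z_c(\theta)$.
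3. Let $w(\theta)$ be the lexicographically smallest solution of the linear program
$$\begin{aligned}&\text{maximize}&&\textstyle\sum_c w_cZ_c(\theta)\\ &\text{subject to}&&0\le w_c\le1,\quad w_c=1\text{ on }D^+,\\ &&&w\text{ has average }1-p\text{ on every line.}\end{aligned}\tag{3}$$
4. Return 1 if $\xi\ge w_{c^*}(\theta)$, and 0 otherwise.

The confidence region is
$$\widehat\Theta_n=\{\theta\in\mathbb R^d:\ \text{Indicator}(\theta)=1\}.$$

Program (3) is always feasible. The cells on which $i-j+k$ has the same residue modulo $m$ as on $D^+$ meet every line exactly once. Give them weight 1, and give all other cells weight $(m(1-p)-1)/(m-1)$. Note also that $w(\theta)$ is computed from the array $Z(\theta)$ alone, without further reference to the anchor.

Let $D^*$ be the diagonal through the anchor. Its cells contain unperturbed IV sums, over slightly different time windows. If $Z_{c^*}(\theta)$ exceeds all entries outside $D^*$, then $D^+=D^*$ and $\theta$ is excluded. Hence
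$$\widehat\Theta_n\subseteq\bigcup_{c\notin D^*}\{\theta:\ \|S_{c^*}(\theta)\|\le\|S_c(\theta)\|\}. \tag{4}$$
For later use, we write $\tilde\theta=\theta^*-\theta$ and
$$S_c(\theta)=H_{n,k}^{-1/2}(Q_c\tilde\theta+\gamma_c), \tag{5}$$
where
$$Q_c=\frac1L\sum_{t\in T}\beta_{i,t+a_j}\psi_{t+h_k}\varphi_{t+a_j}^{\mathrm T},\qquad \gamma_c=\frac1L\sum_{t\in T}\beta_{i,t+a_j}\psi_{t+h_k}N_{t+a_j}.$$

## IV. Theoretical results

### A. Exact confidence

**Theorem 1.** *Under A1 and A2, for every $p,m,\ell,n$ allowed in Table I,*
$$\mathbb P(\theta^*\in\widehat\Theta_n)=p.$$

The proof is in Appendix A. Exactness alone could be achieved by ignoring the data, so the next two theorems address the size of the region.

### B. Strong consistency

As $n$ grows we keep the same $c^*$, $\xi$ and infinite table of signs. The spacing $\ell=\ell_n$ is *admissible* if $\ell_n=o(n)$ and $\ell_n$ is constant on each block $2^{r-1}<n\le2^r$. Examples are a fixed $\ell$ and $\ell_n=\lceil\log_2n\rceil$. Matrix norms are spectral unless stated otherwise.

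**A3.** Almost surely, $H_n\to H$ and $V_n\to V$, with $H$ and $V$ deterministic and invertible.

**A4.** Almost surely, $\sum_t t^{-2}\big(\|\varphi_t\|^4+\|\psi_t\|^4+\mathbb E[N_t^2]^2\big)<\infty$.

**A5.** Either the $N_t$ are independent with zero mean, or the matrix $(\mathbb E[N_sN_t])_{s,t\le n}$ has norm $O(n/\log^4n)$.

**A6.** Almost surely,
$$\rho:=\limsup_{n\to\infty}\ \max_{c=(I,j,k)\notin D^*}\|H^{-1/2}Q_cV^{-1}H^{1/2}\|<1.$$

A3 and A4 are the asymptotic assumptions of [1]. A5 covers the noise of [1], all zero-mean stationary noises with bounded spectrum, and also long-memory noises with polynomially decaying covariances. A6 says that shifted instruments are less correlated with the regressors than unshifted ones.

**Theorem 2.** *Assume A1 and A3–A6, with $m$ fixed and $\ell_n$ admissible. Almost surely, for every $\eta>0$, we have $\widehat\Theta_n\subseteq\{\theta:\|\theta-\theta^*\|\le\eta\}$ for all sufficiently large $n$.*

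The proof is in Appendix B.

Assumption A6 has no counterpart in [1], and it cannot be omitted for any method that is valid under A2(b). Take $\varphi_t=\psi_t=1$ and i.i.d. standard Gaussian noise. Then A1–A5 hold and $\rho=1$. For every $\theta$, the data also satisfy (1) with parameter $\theta$ and the stationary noise $N_t+\theta^*-\theta$. Any such method therefore includes each $\theta$ with probability at least $p$, for all $n$.

### C. Asymptotic shape

We now consider signals produced by stable, possibly time-varying, linear filters, in open or closed loop.

**A7.** There are mutually independent, zero-mean random vectors $e_t,v_t$, $t\in\mathbb Z$, with uniformly bounded fourth moments, such that, with $z_t=(e_t^{\mathrm T},v_t^{\mathrm T})^{\mathrm T}$,
$$N_t=\sum_{s\ge0}g^N_{t,s}e_{t-s},\qquad \psi_t=\sum_{s\ge0}g^\psi_{t,s}v_{t-s},\qquad \varphi_t=\sum_{s\ge0}g^\varphi_{t,s}z_{t-s}.$$
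The coefficient matrices are deterministic, with norms at most $\bar g_s$, where $\sum_s\bar g_s<\infty$. For some $\lambda_0>0$ and all $n$, the covariance matrix of $(N_1,\dots,N_n)$ has all eigenvalues at least $\lambda_0$.

**Proposition 1.** *Under A3 and A7, with admissible $\ell_n\to\infty$, assumptions A1 and A4–A6 hold, and $\rho=0$.*

As a benchmark, let
$$Z^\circ(\theta)=\Big\|H_n^{-1/2}\frac1{\sqrt n}\sum_{t=1}^n\psi_t\varepsilon_t(\theta)\Big\|^2,\qquad \mathcal E_n(r)=\{\theta:Z^\circ(\theta)\le r\}.$$
When $V_n$ is invertible, $\mathcal E_n(r)$ is the ellipsoid
$$n(\theta-\hat\theta_n)^{\mathrm T}V_n^{\mathrm T}H_n^{-1}V_n(\theta-\hat\theta_n)\le r.$$
Let $r_n$ be the smallest $r$ with $\mathbb P(\theta^*\in\mathcal E_n(r))\ge p$. Computing $r_n$ would require the true distribution of the noise and the instruments.

**Theorem 3.** *Assume A2, A3 and A7, and let $\ell_n\to\infty$ be admissible. For every $\eta>0$,*
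$$\lim_{m\to\infty}\ \liminf_{n\to\infty}\ \mathbb P\Big(\mathcal E_n(r_n-\eta)\subseteq\widehat\Theta_n\subseteq\mathcal E_n(r_n+\eta)\Big)=1.$$

Proposition 1 is proved in Appendix B and Theorem 3 in Appendix C. The region thus finds the correct radius in all three cases of A2, without estimating a spectrum or a variance profile. For i.i.d. noise with variance $\sigma^2$, $r_n$ tends to $\sigma^2$ times the $p$-quantile of $\chi^2_d$, and the classical IV ellipsoid is recovered. The order of the limits is the one used in [3], [4], where an outer inclusion is proved.

### D. A limit of exactness

Theorem 1 covers the union of the noise classes (a) and (b). It cannot be extended to their sum, by any method.

**Theorem 4.** *Fix $n$, $\theta$, and deterministic regressors and instruments. Suppose a possibly randomized region has coverage exactly $p$ at $\theta^*=\theta$ whenever $N_t=W_t+O_t$, where $\{W_t\}$ is stationary and $\{O_t\}$ is an independent symmetric sequence, independent of $\{W_t\}$. Then, whatever outputs are observed, the region includes $\theta$ with probability $p$.*

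The proof, in Appendix D, uses only sequences $\{O_t\}$ with at most one nonzero term.

## V. Ellipsoidal approximation algorithm

Each call of the indicator solves a linear program with $m^3$ variables. Inclusion (4) gives a description that needs none.

Suppose $Q_{c^*}$ is invertible, and let $\check\theta$ be the IV estimate computed on $T$. Put
$$x=H_{n,K}^{-1/2}Q_{c^*}(\theta-\check\theta),\qquad B_c=H_{n,k}^{-1/2}Q_cQ_{c^*}^{-1}H_{n,K}^{1/2}.$$
Then $S_{c^*}(\theta)=-x$ and $S_c(\theta)=S_c(\check\theta)-B_cx$. If $\|B_c\|<1$ for all $c\notin D^*$, then (4) and the triangle inequality give
$$\widehat\Theta_n\subseteq\Big\{\theta:\ \|x\|\le\max_{c\notin D^*}\frac{\|S_c(\check\theta)\|}{1-\|B_c\|}\Big\}.$$
If these conditions fail, we take $\mathbb R^d$ as the outer set. Under A1 and A2, the resulting set has confidence at least $p$. Under the assumptions of Theorem 2, the limits established in Appendix B show that it is eventually an ellipsoid, with radius tending to zero. The bound for each cell can be tightened by the semidefinite program of [1].

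## VI. Concluding remarks

We have shown that one IV region can be exact under symmetric noise, stationary noise and stationary instruments alike, with no asymptotic loss against the ideal IV ellipsoid. There are costs. Each sum omits $2(m-1)\ell$ data points, the indicator is more expensive than that of SPS, and consistency needs A6. For finite samples, we do not claim that the region is connected or contains $\hat\theta_n$. Its small-sample size has not been evaluated numerically here.

## Appendix A. Proof of Theorem 1: exact confidence

**Lemma 1.** *Assume A1 and let $Z=Z(\theta^*)$. Under A2(a), $I$ is independent of $(Z,J,K)$. Under A2(b), $J$ is independent of $(Z,I,K)$. Under A2(c), $K$ is independent of $(Z,I,J)$.*

*Proof.* At $\theta^*$ the residuals are the $N_t$, and the regressors do not enter (2).

(a) Put $N'_t=\alpha_{I,t}N_t$. Given $(\psi,\alpha,I,J,K)$, the sequence $N'$ has the law of $N$. Hence $I$ is independent of $(N',\psi,\alpha,J,K)$. The array $Z$ is a function of these variables, because $\beta_{i,t}N_t=\alpha_{i,t}N'_t$.

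(b) The sequence $X_t=(N_t,\alpha_{0,t},\dots,\alpha_{m-1,t})$ is stationary and independent of $(\psi,I,J,K)$. Consider the block $X'=(X_{s-J\ell})_{s=b+1}^n$. Its conditional law given $(\psi,I,J,K)$ does not depend on these variables, so $J$ is independent of $(X',\psi,I,K)$. Since $X_{t+a_j}=X'_{t+j\ell}$ for $t\in T$, the array is a function of $(X',\psi,I,K)$.

(c) In the same way, with $\psi'=(\psi_{s-K\ell})_{s=b+1}^n$, the index $K$ is independent of $(\psi',N,\alpha,I,J)$. These variables determine all the matrices $H_{n,k}$ and the array $Z$. ∎

### Proof of Theorem 1

The weights $w=w(\theta^*)$ are a measurable function of $Z$, and $\xi$ is independent of $(Z,c^*)$. Therefore $\mathbb P(\theta^*\notin\widehat\Theta_n)=\mathbb E[w_{c^*}]$. Under A2(a), Lemma 1 and the line constraints give
$$\mathbb E[w_{c^*}\mid Z,J,K]=\frac1m\sum_{i=0}^{m-1}w_{(i,J,K)}=1-p.$$
Under (b) or (c), average along the second or third axis instead. ∎

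## Appendix B. Proof of Theorem 2: strong consistency

In this appendix and the next we condition on the anchor, which takes finitely many values. We use the following Rademacher–Menshov inequality.

**Lemma 2.** *If $\mathbb E\|\sum_{t\in A}X_t\|^2\le\sum_{t\in A}x_t$ for all intervals $A\subseteq\{1,\dots,2^r\}$, then*
$$\mathbb E\max_{s\le2^r}\Big\|\sum_{t\le s}X_t\Big\|^2\le(r+1)^2\sum_{t\le2^r}x_t.$$

*Proof.* A partial sum splits into at most $r+1$ sums over dyadic intervals. By Cauchy–Schwarz, its square is at most $r+1$ times the sum of the squared sums over all dyadic intervals. Each $t$ lies in $r+1$ such intervals. ∎

### Proof of Theorem 2

We first show that, almost surely,
$$H_{n,k}\to H,\qquad Q_c\to V\ \ (c\in D^*),\qquad Q_c\to0\ \ (i\ne I),\qquad \gamma_c\to0\ \ (c\in\mathcal C). \tag{6}$$
The first two limits follow from A3, since each window sum is the difference of two partial sums whose lengths are $n-o(n)$ and $o(n)$.

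For $2^{r-1}<n\le2^r$ the spacing is fixed. Thus the quantities $L\gamma_c$ are partial sums of a single sequence, with time indices at most $2^r$, and $L\ge2^{r-2}$ for large $r$. Let $P_r$ be the maximum of $\|L\gamma_c\|^2$ over these $n$. By the Borel–Cantelli lemma, applied conditionally on $\psi$, it suffices to show that
$$\sum_r4^{-r}\,\mathbb E[P_r\mid\psi]<\infty\quad\text{almost surely}.$$

If $i\neq I$, or if the noise is independent with zero mean, the partial sums form a martingale given $\psi$. Doob's inequality and $2xy\le x^2+y^2$ give
$$\mathbb E[P_r\mid\psi]\le2\sum_{t\le2^r}\big(\|\psi_t\|^4+\mathbb E[N_t^2]^2\big).$$
This suffices by A4, because $\sum_r4^{-r}\sum_{t\le2^r}x_t\le\frac43\sum_tx_t/t^2$ for $x_t\ge0$.

In the remaining case, $i=I$ and the second alternative of A5 holds. Lemma 2 then applies conditionally on $\psi$, with $x_t=C2^rr^{-4}\|\psi_{t+h_k}\|^2$ for a constant $C$. By A3, $\sum_{t\le2^r}\|\psi_t\|^2=O(2^r)$. Hence $4^{-r}\mathbb E[P_r\mid\psi]=O(r^{-2})$, which is summable.

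For $Q_c$ with $i\ne I$, condition on all the data and repeat the martingale argument in the Frobenius norm. The bound is now $2\sum_{t\le2^r}(\|\psi_t\|^4+\|\varphi_t\|^4)$. This proves (6).

Write $\|\tilde\theta\|_V=\|H^{-1/2}V\tilde\theta\|$, fix an outcome satisfying (6) and A6, and take $0<\delta<(1-\rho)/2$. Let $\bar\gamma_n=\max_c\|H_{n,k}^{-1/2}\gamma_c\|$. By (5), for all large $n$, all $\theta$ and all $c\notin D^*$,
$$\|S_{c^*}(\theta)\|\ge(1-\delta)\|\tilde\theta\|_V-\bar\gamma_n,\qquad \|S_c(\theta)\|\le(\rho+\delta)\|\tilde\theta\|_V+\bar\gamma_n.$$
Inclusion (4) gives
$$\sup_{\theta\in\widehat\Theta_n}\|\tilde\theta\|_V\le\frac{2\bar\gamma_n}{1-\rho-2\delta}, \tag{7}$$
and the right-hand side tends to zero. ∎

### Proof of Proposition 1

A1 is immediate. By Minkowski's inequality, all three signals have uniformly bounded fourth moments, which gives A4. Moreover,
$$|\mathbb E[N_tN_{t'}]|\le C\sum_s\bar g_s\bar g_{s+|t-t'|}.$$
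The covariance matrices therefore have bounded absolute row sums, which gives A5.

Let $c=(I,j,k)\notin D^*$, and expand $\psi_{t+h_k}\varphi_{t+a_j}^{\mathrm T}$ as a double series in the lags $s,s'$. For fixed $s,s'$, the term at time $t$ involves only the innovations at times $t+h_k-s$ and $t+a_j-s'$. It is thus correlated with at most two other terms. By Minkowski's inequality over $(s,s')$, the centred sum over any interval $A$ has second moment at most $C|A|$, uniformly in the shifts. Lemma 2 and the Borel–Cantelli argument above give $Q_c-\mathbb EQ_c\to0$ almost surely.

Finally, $|a_j-h_k|\ge\ell_n\to\infty$, so
$$\|\mathbb EQ_c\|\le C\sum_s\bar g_s\bar g_{s+|a_j-h_k|}\to0.$$
Hence $\rho=0$. ∎

## Appendix C. Proof of Theorem 3: asymptotic shape

We first identify the limit of the array. We then show that program (3) asymptotically compares each entry with the $p$-quantile of its own distribution.

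Call an array *additive* if it is a sum of three arrays, each constant along one axis. Let $\mathcal B_R=\{\theta:\sqrt n\|\tilde\theta\|\le R\}$.

**Lemma 3.** *Under the assumptions of Theorem 3, fix $m$ and the anchor. Every subsequence of sample sizes has a further subsequence along which the following hold.*

1. *$(\sqrt LS_c(\theta^*))_c$ converges in law to a centred Gaussian family $(\Gamma_c)_c$ in which different diagonals are mutually independent. The covariance of each $\Gamma_c$ has its eigenvalues in $[\lambda_0,\lambda_1]$, where $\lambda_1$ does not depend on $m$, the anchor or the subsequence.*
2. *For every $R$, uniformly on $\mathcal B_R$ and in probability, $Z_c(\theta)-Z_c(\theta^*)\to0$ for $c\notin D^*$, and $Z_c(\theta)-Z^\circ(\theta)\to0$ for $c\in D^*$.*
3. *The array of $p$-quantiles $\tau_c$ of $\|\Gamma_c\|^2$ is constant along one axis, and $r_n\to\tau_{c^*}$.*

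*Proof.* Condition on the instruments and the signs, and use the row-sum bound on the noise covariance. For any interval $A$, this gives
$$\mathbb E\Big\|\sum_{t\in A}\beta_{i,t+a_j}\psi_{t+h_k}N_{t+a_j}\Big\|^2\le C|A|\Big(\sum_s\sup_t\|g^\psi_{t,s}\|\Big)^2\Big(\sum_s\sup_t\|g^N_{t,s}\|\Big)^2. \tag{8}$$
The same bound applies to truncated filters and to their tails. By bilinearity, truncating both filters at lag $s_0$ changes $\sqrt L\gamma_c$ by an amount that tends to zero in $L^2$ as $s_0\to\infty$, uniformly in $n$. Choose a subsequence along which the joint covariance matrices of the family $(\sqrt L\gamma_c)_c$ converge, both without truncation and for every $s_0$.

We use the following central limit theorem [17, Section 3.2]. Suppose the centred variables $X_1,\dots,X_L$ of a triangular array have uniformly bounded fourth moments and dependency graphs of uniformly bounded degree. If the variance of $L^{-1/2}\sum X_t$ converges, then this sum converges in law to the centred normal distribution with the limiting variance.

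After truncation, any linear combination of the $\sqrt L\gamma_c$ is of this form. Indeed, its $t$th term involves innovations and signs at a bounded number of offsets from $t$, and the offsets do not depend on $t$. Letting $s_0\to\infty$ and using $H_{n,k}\to H$ proves joint asymptotic normality.

Cells with different first coordinates are uncorrelated, because of the random signs. For cells $(i,j,k)$ and $(i,j',k')$, a nonzero term in the truncated covariance requires
$$|t+a_j-t'-a_{j'}|\le s_0\quad\text{and}\quad|t+h_k-t'-h_{k'}|\le s_0.$$
These imply $|(j-k)-(j'-k')|\,\ell_n\le2s_0$. As $\ell_n\to\infty$, different diagonals are uncorrelated in the Gaussian limit, hence independent.

The upper eigenvalue bound follows from (8). For the lower one, the variance of $\sqrt L\,x^{\mathrm T}\gamma_c$ is at least $\lambda_0\mathbb E[x^{\mathrm T}H_{n,k}x]$. By Fatou's lemma, its limit is at least $\lambda_0x^{\mathrm T}Hx$. This proves claim 1.

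By (6) and Proposition 1, $Q_c\to0$ outside $D^*$ and $Q_c\to V$ on $D^*$. For $c\in D^*$, the sum $L\gamma_c$ differs from $\sum_{t=1}^n\psi_tN_t$ by two sums over intervals of total length $2b=o(n)$. By (8), this difference is $o_{\mathbb P}(\sqrt n)$. Claim 2 now follows from (5).

Given the anchor, the law of $Z_c(\theta^*)$ does not depend on $i$ under A2(a), on $j$ under A2(b), or on $k$ under A2(c). The same is then true of $\tau_c$. Also, $Z^\circ(\theta^*)$ converges in law to $\|\Gamma_{c^*}\|^2$, whose distribution function is continuous and strictly increasing on $(0,\infty)$. Hence $r_n\to\tau_{c^*}$. ∎

For cells $c,c'$ and $A\subseteq\{1,2,3\}$, let $c_A$ be the cell that takes its coordinates in $A$ from $c'$ and the others from $c$. Let $M_A$ denote averaging of an array over the coordinates in $A$. Every additive array $\mu$ satisfies
$$\mu_c=\sum_{A\ne\emptyset}(-1)^{|A|+1}\mu_{c_A},\qquad \mu=\sum_{A\ne\emptyset}(-1)^{|A|+1}M_A\mu. \tag{9}$$
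The first identity holds because terms cancel in pairs for an array that is constant along an axis. The second is its average over $c'$.

**Definition 1.** An array $x$ is *$(\delta,\kappa,\zeta)$-regular off* $\mathcal X\subseteq\mathcal C$ if:

- (R1) On every line, the number of cells $c\notin\mathcal X$ with $x_c>0$ is within $\zeta m$ of $(1-p)m$.
- (R2) For every $c$ and $\sigma=\pm1$, at least $\kappa m^3$ cells $c'$ satisfy, for all $A\ne\emptyset$,
$$c_A\notin\mathcal X\quad\text{and}\quad0<\sigma(-1)^{|A|+1}x_{c_A}<\delta.$$

An *$r$-face* is a set of cells obtained by fixing $3-r$ coordinates. For an array $\mu$, let $u_r$ be the largest average of $|\mu|$ over an $r$-face, and put $u_4=0$. Then $\max|\mu|=u_0\ge u_1\ge\dots\ge u_4$.

**Lemma 4.** *Let $\mathcal X$ meet each line at most twice. Let $x$ be $(\delta,\kappa,\zeta)$-regular off $\mathcal X$, with $\zeta':=\zeta+2/m\le\kappa/98$. Let $w\in[0,1]^{\mathcal C}$ have all line averages equal to $1-p$. Suppose $\mu$ is additive and that, outside $\mathcal X$, $w_c=1$ when $x_c>\mu_c$ and $w_c=0$ when $x_c<\mu_c$. Then*
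$$u_r\le14\delta+98\,u_{r+1}/\kappa,\qquad r=0,1,2,3.$$

*Proof.* Put $y_c=\mathbf 1\{x_c>0\}-w_c$ outside $\mathcal X$ and $y_c=0$ on $\mathcal X$. Then $|y_c|\le1$ and $y_cx_c\ge0$. By (R1), all line averages of $y$ are at most $\zeta'$ in absolute value.

Put $q_c=y_c(\mu_c-x_c)$. The condition on $w$ and the inequality $y_cx_c\ge0$ give
$$0\le q_c\le y_c\mu_c.$$
Let $c\notin\mathcal X$. If $0<x_c<\delta$, then $\mu_c\le\delta+q_c$, since $\mu_c>x_c$ forces $y_c=1$. Similarly, if $-\delta<x_c<0$, then $-\mu_c\le\delta+q_c$.

Now take any cell $c$, and choose $\sigma$ with $\sigma\mu_c=|\mu_c|$. For each $c'$ counted in (R2), the first identity in (9) gives $|\mu_c|\le7\delta+\sum_{A\neq\emptyset}q_{c_A}$. Summing over these $c'$ and using $q\ge0$, we obtain
$$\kappa(|\mu_c|-7\delta)\le\sum_{A\ne\emptyset}(M_Aq)_c. \tag{10}$$

Let $F$ be an $r$-face, and let $F_A$ be the face obtained from $F$ by also freeing the coordinates in $A$. We bound the average of $y\,M_A\mu$ over $F$, in absolute value, in two cases.

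- If $A$ contains a free coordinate of $F$, then $M_A\mu$ is constant along that axis. The average is at most $\zeta'\operatorname{avg}_{F_A}|\mu|\le\zeta'u_r$.
- Otherwise $F_A$ has dimension greater than $r$, and the average is at most $\operatorname{avg}_{F_A}|\mu|\le u_{r+1}$.

The second identity in (9) now yields
$$\operatorname{avg}_Fq\le\operatorname{avg}_F(y\mu)\le7(\zeta'u_r+u_{r+1}).$$
Since the $u_r$ are nonincreasing, the same bound holds for $\operatorname{avg}_{F_A}q=\operatorname{avg}_FM_Aq$. Averaging (10) over $F$ and maximizing over $F$ gives
$$\kappa(u_r-7\delta)\le49(\zeta'u_r+u_{r+1}).$$
The claim follows from $49\zeta'\le\kappa/2$. ∎

**Lemma 5.** *Let $x_c=\|\Gamma_c\|^2-\tau_c$, with $\Gamma$ and $\tau$ as in Lemma 3. For each $\delta>0$ there is $\kappa(\delta)>0$, independent of $m$, such that $x$ is $(\delta,2\kappa(\delta),m^{-1/4})$-regular off $\emptyset$ with probability tending to 1 as $m\to\infty$. The convergence is uniform over all such families $\Gamma$.*

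*Proof.* The entries on a line are independent, and each is positive with probability $1-p$. By Hoeffding's inequality, (R1) fails with probability at most $6m^2e^{-2\sqrt m}$.

The covariance matrices of the $\Gamma_c$ lie in a fixed compact set of positive definite matrices. By continuity, there is $\pi=\pi(\delta)>0$ that bounds both $\mathbb P(0<x_c<\delta)$ and $\mathbb P(-\delta<x_c<0)$ from below.

Fix $c$ and $\sigma$, and let $f$ be the fraction of cells $c'$ that satisfy the condition in (R2). For distinct nonempty $A,A'$, some coordinate of $c'$ moves one of $c_A,c_{A'}$ along a line and leaves the other fixed. They therefore share a diagonal for at most a fraction $1/m$ of all $c'$. There are 21 such pairs, so $\mathbb Ef\ge(1-21/m)\pi^7$.

Changing the entries of a diagonal $D$ changes $f$ by at most $\omega_D$, the fraction of $c'$ for which some $c_A$ with $A\neq\emptyset$ lies in $D$. We have $\omega_D\le7/m$ and $\sum_D\omega_D\le7$, so $\sum_D\omega_D^2\le49/m$. The diagonals are independent, so the bounded differences inequality [18] applies:
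$$\mathbb P(f\le\mathbb Ef-s)\le\exp\Big(-2s^2\Big/\sum_D\omega_D^2\Big)\le e^{-2s^2m/49}.$$
Take $s=\kappa(\delta)=\pi^7/4$ and $m\ge84$, and apply a union bound over the $2m^3$ pairs $(c,\sigma)$. ∎

### Proof of Theorem 3

Set $\delta_0=\eta/30$ and $\delta_{r+1}=\delta_r\kappa(\delta_r)/196$ for $r=0,1,2$. By Lemma 5, the limiting array is regular for all four values $\delta_r$, except with probability at most some $\nu_m$, where $\nu_m\to0$.

Fix a large $m$, the anchor, and a subsequence as in Lemma 3. It suffices to show that, along it, the upper limit of the probability that the inclusions fail is at most $\nu_m$.

By (7) and (8), $\widehat\Theta_n$ lies within distance $O_{\mathbb P}(n^{-1/2})$ of $\theta^*$. The same holds for $\mathcal E_n(r_n+\eta)$, by A3, (8) and the convergence of $r_n$. Since $R$ can be taken arbitrarily large, we need only check the inclusions within a fixed $\mathcal B_R$.

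Regularity of $x(\theta)=Z(\theta)-\tau$ depends only on the positions of its entries relative to the finitely many numbers $0,\pm\delta_r$. The limiting entries have continuous distributions. By Lemma 3, the following therefore hold together with probability at least $1-\nu_m-o(1)$:

- $x(\theta^*)$ is $(\delta_r,2\kappa(\delta_r),m^{-1/4})$-regular off $\emptyset$, for $r=0,\dots,3$.
- For all $\theta\in\mathcal B_R$, the entries of $x(\theta)$ outside $D^*$ have the same positions as those of $x(\theta^*)$.
- $|r_n-\tau_{c^*}|<\delta_0$, and $|Z_c(\theta)-Z^\circ(\theta)|<\delta_0$ for all $c\in D^*$ and $\theta\in\mathcal B_R$.

On this event, fix $\theta\in\mathcal B_R$ and put $\mathcal X=D^*\cup D^+$. Removing $\mathcal X$ changes each count in (R1) by at most 2, and each count in (R2) by at most $14m^2$. For large $m$, the array $x(\theta)$ is thus $(\delta_r,\kappa(\delta_r),m^{-1/4}+2/m)$-regular off $\mathcal X$, for $r=0,\dots,3$.

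By linear programming duality, the multipliers of the line constraints in (3) form an additive array $\Lambda$ such that, for $c\notin D^+$,
$$Z_c(\theta)>\Lambda_c\ \Rightarrow\ w_c=1,\qquad Z_c(\theta)<\Lambda_c\ \Rightarrow\ w_c=0. \tag{11}$$
The array $\tau$ is additive by Lemma 3, so Lemma 4 applies to $\mu=\Lambda-\tau$ for large $m$. Using it with $\delta=\delta_r$, successively for $r=3,2,1,0$, gives $u_r\le28\delta_r$. In particular,
$$|\Lambda_{c^*}-\tau_{c^*}|\le28\delta_0.$$

Suppose $Z^\circ(\theta)>r_n+\eta$. Then $Z_{c^*}(\theta)>\tau_{c^*}+28\delta_0\ge\Lambda_{c^*}$. Hence $w_{c^*}=1$, by (11) or because $c^*\in D^+$, and $\theta\notin\widehat\Theta_n$.

Suppose instead that $Z^\circ(\theta)\le r_n-\eta$. Then every entry of $Z(\theta)$ on $D^*$ is below $\tau_{c^*}-28\delta_0$. Take a line through $c^*$ along which $\tau$ is constant. By (R1), for large $m$ it contains a cell $c\notin\mathcal X$ with $Z_c(\theta)>\tau_{c^*}$. The maximum of the array is therefore not on $D^*$, so $c^*\notin D^+$. Since $Z_{c^*}(\theta)<\Lambda_{c^*}$, (11) gives $w_{c^*}=0$, and $\theta\in\widehat\Theta_n$. ∎

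## Appendix D. Proof of Theorem 4: a limit of exactness

Let $p+F(x)$ be the probability that $\theta$ is included when the residual vector at $\theta$ is $x\in\mathbb R^n$. The function $F$ is bounded, and we must show that $F\equiv0$.

For $A\subseteq\{1,\dots,n\}$, let $x^A$ be $x$ with the coordinates outside $A$ set to zero, and define
$$\Delta_AF(x)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}F(x^B).$$
Then $F=\sum_A\Delta_AF$. The function $\Delta_AF$ depends only on the coordinates in $A$, and vanishes if one of them is zero. The operator $\Delta_A$ annihilates every function that does not depend on some coordinate in $A$.

Suppose $F\not\equiv0$. Among the sets $A$ with $\Delta_AF\not\equiv0$, choose one of maximal size and, among these, one with the largest maximal element $t$. Zero noise gives $F(0)=0$, so $A\neq\emptyset$.

Fix $s\in\mathbb R$, let $\mathbf 1_t$ be the $t$th unit vector, and put
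$$G(x)=F(x+s\mathbf 1_t)+F(x-s\mathbf 1_t)-2F(x).$$
Exactness for $O=0$, and for $O=\pm s\mathbf 1_t$ with a uniform sign, gives $\mathbb E\,G(W_1,\dots,W_n)=0$ for every stationary $W$. In particular, $G(0)=0$.

Let $x$ be a sequence on $\mathbb Z$ supported in $A$. Repeating $(x_1,\dots,x_n,0,\dots,0)$ with period $2n$ and a uniformly random phase gives a stationary process. Each window of length $n$ meets at most one copy of $x$, so
$$\sum_{h\in\mathbb Z}G(x_{1-h},\dots,x_{n-h})=0.$$
Apply this to $x^B$ for each $B\subseteq A$, and sum with signs $(-1)^{|A\setminus B|}$. Shifts that move an element of $A$ outside the window cancel, leaving
$$\sum_{h:\ A+h\subseteq\{1,\dots,n\}}\Delta_{A+h}G(x_{1-h},\dots,x_{n-h})=0. \tag{12}$$

Write $G=\sum_{B\ni t}G_B$, where $G_B$ is the second difference of $\Delta_BF$ in coordinate $t$. A nonzero term $\Delta_{A+h}G_B$ requires $B\supseteq A+h$ and $\Delta_BF\not\equiv0$. Maximality of $|A|$ then gives $B=A+h$. The condition $t\in B$ gives $h\ge0$, and maximality of $t$ gives $h\le0$. Thus (12) reduces to $\Delta_AG_A\equiv0$.

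The function $G_A$ vanishes when a coordinate in $A\setminus\{t\}$ is zero. Hence $\Delta_AG_A(x)=G_A(x)-G_A(x^{A\setminus\{t\}})$, and so $G_A$ does not depend on $x_t$.

Fix the other coordinates, and let $g(y)$ be the value of $\Delta_AF$ at $x_t=y$. We have shown that the sequence $g(ks)$, $k\in\mathbb Z$, has constant second differences. It is bounded, hence constant, so $g(s)=g(0)=0$. Since $s$ and the other coordinates were arbitrary, $\Delta_AF\equiv0$, a contradiction. ∎
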